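# Robust Tensor Completion with Noisy Data: Exponential Thresholds for Equivalent Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Bai, Sun and Zheng proved that the average rank plus $\ell_0$ model for robust tensor completion has the same minimizers as its MCP, SCAD and related surrogates once a penalty parameter $\rho$ exceeds a finite threshold $\rho^*$. We estimate $\rho^*$ for $n\times n\times q$ data that contain Gaussian noise of any fixed positive variance. The data are fully observed or have one missing block, and the two bounds in the model are at least a fixed power of $N=n^2q$. Let $\lambda$ be the sparsity weight and $k$ the integer nearest to $1/(2\lambda q)$. If $C\log^2N\le k\le n/2$ and the mean of the data satisfies an effective rank condition, then with high probability $\exp(cqk^2)\le\rho^*\le\exp(CN)$. Thus $\log\rho^*$ has exactly the order of the number of entries when $k$ is proportional to $n$. If in addition $q$ is bounded, this holds for every underlying tensor with entries in $[-1,1]$. For smaller $k$ and polynomial bounds, we determine $\log\rho^*$ within a factor $\log N$.

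**Key words.** robust tensor completion, exact penalty threshold, DC surrogates, matrix rigidity, smoothed analysis

**AMS subject classifications.** 15A69, 60B20, 90C26

## 1. Introduction

Robust tensor completion (RTC) splits the observed part of a tensor into a low-rank term and a sparse term. Since the rank and the $\ell_0$-norm are discontinuous, they are usually replaced by continuous surrogates. Zhao et al. [16] justified this for the t-SVD model. They showed that a family of surrogates, including MCP and SCAD, preserves the global solution set for all $\rho>\rho^*$. The width of the MCP or SCAD function is proportional to $1/\rho$, so the size of $\rho^*$ decides whether the theorem applies to parameters that can be used in a computation. The proof in [16] relies on compactness and gives no estimate.

The construction of these surrogates is due to Liu et al. [10]. For constrained problems they expressed the threshold through a lower bound on a singular value, or an entry, over the feasible set. Qian et al. [11] derived exact penalties from calmness. Explicit thresholds are known in other settings. Bi et al. [3] obtained one under a restricted eigenvalue condition, and Yagishita and Gotoh [15] obtained a polynomial one for rank-constrained robust PCA with a Lipschitz loss. These are sufficient conditions, and they do not bound $\rho^*$ from below.

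The question is related to matrix rigidity. Valiant [13] observed that $k^2$ entries of a generic $n\times n$ matrix must be changed to lower its rank by $k$. Kumar et al. [9] and Tanner et al. [12] constructed special matrices at which rigidity is unstable. We need instead the distance from *typical* data to the less rigid tensors. The closest estimates that we know concern the least singular value over all square row submatrices of a tall Gaussian matrix, for which Shmalo [17] found the sharp exponential rate. That exponent is linear in the side length. We obtain a quadratic exponent by linking many near-dependencies so that their effects multiply.

Our contributions are as follows. All of them use the noisy data model, the sampling sets and the large bounds described in Section 2.

- Under Assumption 3.2, we prove $\rho^*\ge\exp(cqk^2)$ with high probability, for each surrogate in the family of [16]. This covers tensors of sufficiently low rank with salt-and-pepper noise of any density.
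- We prove $\rho^*\le\exp(CN)$, which matches the lower bound when $k\asymp n$. In that regime the difference between the two optimal values has order $\lambda N/\log\rho$ for $e^{kq}\le\rho\le e^{cN}$.
- For fully observed data satisfying Assumption 3.2 with $k=\lfloor n/2\rfloor$, we show that the failure is more than a loss of ties. For each $\rho$ between $N^C$ and $e^{cN}$, the two solution sets are disjoint on some interval of weights.

Section 2 fixes the setting, and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds. Section 6 concludes. Three auxiliary lemmas are proved in Appendix A.

## 2. Preliminaries

We use the t-product $*$, the transpose $(\cdot)^H$ and the tensor spectral norm $\|\cdot\|$ as in [16]. The frontal slices of the unnormalized Fourier transform of $\mathcal X$ are $\widehat{\boldsymbol X}^{(f)}$, $f\in[q]$. We write $\mathcal X_{I,J}=\mathcal X(I,J,:)$ and $\mathcal X_I=\mathcal X(I,:,:)$. A lateral slice $\beta\in\mathbb R^{n\times1\times q}$ is treated as a vector with Euclidean norm $|\beta|$, so that $|\mathcal X*\beta|\le\|\mathcal X\||\beta|$. The orthogonal projection onto $V$ is $\Pi_V$.

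A pair $(\mathcal L,\mathcal M)$ is *feasible* if
$$\mathcal P_\Omega(\mathcal L+\mathcal M)=\mathcal P_\Omega(\mathcal X),\qquad\|\mathcal M\|_\infty\le b_m,\qquad\|\mathcal L\|\le b_l.$$
The exact model and its surrogate [16, (3.1) and (3.8)] minimize, over feasible pairs,
$$F_0=\frac1q\sum_f\operatorname{rank}\widehat{\boldsymbol L}^{(f)}+\lambda\|\mathcal M\|_0,\qquad F_\rho=\frac1q\sum_{f,j}\theta\big(\rho\sigma_j(\widehat{\boldsymbol L}^{(f)})\big)+\lambda\sum_e\theta(\rho|\mathcal M_e|).$$
Here $\theta(x)=\min_{0\le t\le1}\{\phi(t)+x(1-t)\}$, where $\phi$ is convex and finite near $[0,1]$, $\min_{[0,1]}\phi=0$ and $\phi(1)=1$. It follows that
$$\theta(0)=0,\qquad0<\theta(x)\le\min\{1,x\}\ \ (x>0),\qquad\theta(x)=1\ \ (x\ge\phi'_-(1)).\tag{2.1}$$
In particular $F_\rho\le F_0$. Let $v_\rho$ be the minimum of $F_\rho$, and let $\rho^*$ be the infimum of all $\rho_0$ such that the two solution sets agree for every $\rho>\rho_0$.

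Put $\kappa=1/(2\lambda q)$. Let $k$ be an element of $\{0,\dots,n\}$ nearest to $\kappa$, and put
$$r=n-k,\qquad s=qk^2,\qquad b=\max\{b_l,b_m\}.$$
Positive constants $c,C$ may change from line to line. They depend only on $\phi$, on $\sigma$ below, and on $K$ in Assumption 3.2. The constant $C_0$ is of the same kind, is sufficiently large, and is chosen last. The following is assumed throughout.

**Assumption 2.1.** *The data are $\mathcal X=\mathcal S+\mathcal E+\sigma\mathcal G\in\mathbb R^{n\times n\times q}$ with $0<\sigma\le1$. The tensor $\mathcal S$ is deterministic with $\|\mathcal S\|_\infty\le1$. The entries of $\mathcal E$ are independent, centered and in $[-1,1]$. The tensor $\mathcal G$ is standard Gaussian and independent of $\mathcal E$. Moreover $N\ge C_0$, $b_l,b_m\ge N^{C_0}$, and $\Omega$ is a fixed set with*
$$\Omega^c\subseteq\{(i,j,z):i>n-k/2,\ j>n-k\}.\tag{2.2}$$

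We use standard facts from [14]: Gaussian concentration, the Sudakov–Fernique inequality, and the following estimates, which hold with probability $1-2e^{-t^2}$.

- An $a\times a'$ matrix with independent centered subgaussian rows has norm at most $C(\sqrt a+\sqrt{a'}+t)$.
- If the matrix is standard Gaussian and $a\ge a'$, its singular values are $\sqrt a\pm C(\sqrt{a'}+t)$.

We apply these to each Fourier slice divided by $\sqrt q$.

A *profile* is a vector $\boldsymbol k=(k_f)\in\{0,\dots,n\}^q$ that takes equal values at conjugate frequencies.

**Lemma 2.2.** *Let $\mathcal Y$ be a fixed tensor plus $\sigma$ times a standard Gaussian tensor, of size $n'\times n'\times q$ with $n'\le n$. For any profile and $\varepsilon>0$, the probability that every $\widehat{\boldsymbol Y}^{(f)}$ has at least $k_f$ singular values at most $\varepsilon$ is at most $(N^C\varepsilon)^{\sum_fk_f^2}$.*

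The proof is in Appendix A.1. Consequently, for fixed $I,J$ of equal size, with probability at least $1-N^{-5}$,
$$\|(\mathcal X_{I,J})^{-1}\|\le N^C\quad\text{and}\quad\|\mathcal X\|_F\le N.\tag{2.3}$$

## 3. The Equivalence Threshold

### 3.1. The Exact Model on Noisy Data

A *pattern* $(\boldsymbol k,W)$ consists of a profile and a set of positions. Define
$$D=\sum_fk_f^2-|W|,\qquad\Delta=\sum_f\big[(k_f-\kappa)^2-(k-\kappa)^2\big]\ge0,\qquad v_0=r+\lambda(s-|\Omega^c|).$$
Since $1/q=2\lambda\kappa$,
$$n-\frac1q\sum_fk_f+\lambda(|W|-|\Omega^c|)=v_0+\lambda(\Delta-D).\tag{3.1}$$

Let $\Gamma(\boldsymbol k,W)$ be the set of sums $\mathcal L+\mathcal M$ with $\operatorname{rank}\widehat{\boldsymbol L}^{(f)}\le n-k_f$ for all $f$ and $\operatorname{supp}\mathcal M\subseteq W$. Up to a choice of $n-k_f$ columns, such a Fourier slice has the form $[\boldsymbol U,\boldsymbol{UV}]$ with $n^2-k_f^2$ parameters. Hence
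$$\Gamma(\boldsymbol k,W)\text{ is a union of at most }2^{nq}\text{ images of }\mathbb R^{N-D}\text{ under maps of degree at most }2.\tag{3.2}$$
The next result is the tensor form of Valiant's dimension count.

**Proposition 3.1.** *With probability at least $1-N^{-2}$, the following hold for all $\lambda>0$ satisfying (2.2). The minimum of $F_0$ is $v_0$. For every minimizer, the pattern formed by its Fourier coranks and $W=\operatorname{supp}\mathcal M\cup\Omega^c$ has $\Delta=D=0$. Some minimizer has $F_\rho=v_0$ for all $\rho\ge N^C$.*

*Proof.* By (3.2), $\Gamma(\boldsymbol k,W)$ is a null set when $D\ge1$. So almost surely the pattern of every feasible pair has $D\le0$. By (3.1), $F_0\ge v_0$, and equality forces $\Delta=D=0$.

Take $\mathcal L=\mathcal X_{[n],[r]}*(\mathcal X_{[r],[r]})^{-1}*\mathcal X_{[r]}$, or $\mathcal L=0$ if $r=0$, and take $\mathcal M=\mathcal P_\Omega(\mathcal X-\mathcal L)$. The residual $\mathcal X-\mathcal L$ is supported on the last $k\times k\times q$ block, which contains $\Omega^c$. By (2.3), the pair is feasible and its nonzero Fourier singular values are at least $N^{-C}$. It has $F_0\le v_0$.

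The tensor $\mathcal L$ is independent of the entries of $\mathcal G$ in that block. So all residuals in the block have modulus at least $N^{-6}$, except with probability $CN^{-5}$. Now use (2.1) and a union bound over $k$. ∎

### 3.2. Main Results

The lower bound needs one more assumption.

**Assumption 3.2.** *We have $C_0\log^2N\le k\le n/2$ and, for a constant $K\ge1$,*
$$\sum_{f,j}\min\Big\{1,\frac{\sigma_j(\widehat{\boldsymbol S}^{(f)})^2}{Knq}\Big\}\le\frac k{100}.\tag{3.3}$$

**Example 3.1.** Let $\mathcal L^\star$ have entries in $[0,1]$. Apply salt-and-pepper noise of density $\alpha$ and then add $\sigma\mathcal G$. Here $\mathcal S=(1-\alpha)\mathcal L^\star+\alpha/2$, so (3.3) holds if $q\operatorname{rank}_a(\mathcal L^\star)+1\le k/100$, where $\operatorname{rank}_a$ is the average rank.

**Example 3.2.** The left side of (3.3) is at most $\|\mathcal S\|_F^2/(Kn)\le nq/K$. If $q$ and $n/k$ are bounded, then (3.3) holds with one constant $K$ for *every* $\mathcal S$.

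**Theorem 3.3.** *Under Assumptions 2.1 and 3.2, the following hold with probability at least $1-N^{-1}$.*

*(i) For every integer $1\le g\le ck$, the exact model has a minimizer whose sparse part has $g$ nonzero entries of modulus at most $e^{-cs/g}$.*

*(ii) For every $\rho\in[N^C,e^{cs}]$, the two solution sets differ and*
$$v_0-v_\rho\ge c\lambda\min\{k,\ s/\log\rho\}.$$
*In particular $\rho^*\ge e^{cs}$.*

**Theorem 3.4.** *Under Assumption 2.1, with probability at least $1-N^{-1}$, for all $\lambda>0$ satisfying (2.2),*
$$\log\rho^*\le C\min\{N,(s+q)\log b\},\qquad v_0-v_\rho\le\frac{C\lambda N}{\log\rho}\quad(\rho\ge N^C).$$

Suppose that both assumptions hold and $n/k$ is bounded, so that $\lambda\asymp1/(nq)$. Then the theorems match:
$$\log\rho^*\asymp N,\qquad v_0-v_\rho\asymp\frac{\lambda N}{\log\rho}\quad(e^{kq}\le\rho\le e^{cs}).$$
For smaller $k$ and polynomial $b$, they give $cs\le\log\rho^*\le Cs\log N$. Weights of order $(nq)^{-1/2}$, the scaling used in the experiments of [16], give $s\asymp n$.

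**Corollary 3.5.** *Suppose that all entries are observed and that both assumptions hold with $k=\lfloor n/2\rfloor$. With probability at least $1-2N^{-1}$:*

*(i) if $\rho\ge e^{CN}$, the two solution sets agree for all $\lambda>0$;*

*(ii) if $N^C\le\rho\le e^{cN}$, they are disjoint for all $\lambda$ in a nonempty open interval, which may depend on $\mathcal X$ and $\rho$.*

*Proof.* Part (i) follows from Theorem 3.4.

For (ii), let $\mathfrak S_j$ be the set of feasible pairs with all Fourier ranks equal to $n-j$ and $\|\mathcal M\|_0=qj^2$. By Proposition 3.1, $\mathfrak S_j$ is the solution set of the exact model when $|\kappa-j|<1/2$. Call a pair *unsaturated* if $F_\rho<F_0$ there. This property does not depend on $\lambda>0$.

The only member $(\mathcal X,0)$ of $\mathfrak S_0$ is not unsaturated. By Theorem 3.3(i), some member of $\mathfrak S_{\lfloor n/2\rfloor}$ is. Let $j\ge1$ be least such that $\mathfrak S_j$ has an unsaturated member $P$.

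At $\kappa=j-1/2$ we have $F_\rho(P)<F_0(P)=v_0$. By continuity in $\lambda$, the inequality $F_\rho(P)<v_0$ persists for slightly smaller $\kappa$. For those $\kappa$ the exact solution set is $\mathfrak S_{j-1}$, on which $F_\rho=v_0$. So none of its members minimizes $F_\rho$. ∎

**Remark 3.6.** Let $\boldsymbol X$ be a standard Gaussian $n\times n$ matrix, with $k\le n/2$ and $k\asymp n$. Consider the matrices whose rank can be lowered to $n-k$ by fewer than $k^2$ changes. By Theorem 3.3(i) and Lemma 5.1, their distance from $\boldsymbol X$ is $\exp(-\Theta(n^2))$ with high probability.

## 4. Lower Bounds

We use the first $r$ lateral slices as a basis. Every other slice can be fitted at $rq$ entries, in exponentially many ways. Some choice nearly satisfies further equations, with error $\delta=e^{-ckq}$. By altering one basis entry at a time, we link of order $k$ slices so that their errors multiply.

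### 4.1. Reduction to a Well-Conditioned Operator

**Lemma 4.1.** *Let $A_1,\dots,A_{n'}$ be positive semidefinite matrices with $\sum A_i\preceq\boldsymbol I$ and $\sum\operatorname{tr}A_i\le R$. For each integer $p'\le n'/2$, there is a set $I$ of size $p'$ with $\sum_{i\in I}A_i\preceq\frac{4(R+p')}{n'}\boldsymbol I$.*

**Lemma 4.2.** *For each $\eta\in(0,1)$ there is $\varepsilon>0$ with the following property. Let $\mathcal G'$ be a standard Gaussian $p\times m'\times q$ tensor with $m'\le\varepsilon p$ and $\varepsilon^{-1}\log^2N\le p\le n$. With probability at least $1-N^{-3}$, for all unit $y$ and all $W\subseteq[p]\times[q]$ with $|W|\le\varepsilon pq$,*
$$\big||\mathcal G'*y|-\sqrt{pq}\big|\le\eta\sqrt{pq},\qquad|(\mathcal G'*y)_W|\le\eta\sqrt{pq}.$$

The proofs are in Appendices A.2 and A.3.

Put $p=\lfloor k/100\rfloor$, $m=\lfloor c_0p\rfloor$ and $n'=r-m+2p$, where $c_0<1$ is chosen below. Let $S_i$ be the linear map $\beta\mapsto\mathcal S_{\{i\}}*\beta$, and put
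$$P=Knq\boldsymbol I+\sum_{i\le n'}S_i^TS_i,\qquad A_i=P^{-1/2}S_i^TS_iP^{-1/2}.$$
By (3.3), Lemma 4.1 applies with $R=k/100$ and $p'=2p$, and $4(R+p')/n'\le k/(4n)$. Let $I$ be the resulting set and $I_0=[n']\setminus I$. Moving the terms indexed by $I$ to the left gives
$$|\mathcal S_I*\beta|^2\le\frac kn\big(|\mathcal S_{I_0}*\beta|^2+Knq|\beta|^2\big).\tag{4.1}$$
Split $I$ into sets $I_1,I_2$ of size $p$. The sets $I_0,I_1,I_2$ are deterministic, $|I_0|=r-m$, and their horizontal slices are fully observed.

Let $e_j$, $0\le j\le m$, be the coordinate vector at position $(r+j,1,1)$. Writing $\beta_i$ for the $i$-th tube of $\beta$, define
$$Q=\{\beta:\mathcal X_{I_0}*\beta=0,\ \beta_i=0\text{ for }i>r+m\},$$
$$H=\{\beta\in Q:\langle e_0,\beta\rangle=0,\ \beta_i=0\text{ for }i>r\}.$$
We work on the event (2.3) for $\mathcal X_{I_0,[r-m]}$. The tubes $r-m+1,\dots,r+m$ are then free coordinates on $Q$, so $d:=\dim H=mq-1$. Define $T\beta=\mathcal X_{I_1}*\beta$ on $Q$.

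**Lemma 4.3.** *For suitable constants $c_0,\varepsilon,K_1,K_2$, with probability at least $1-N^{-2}$, every unit $\beta\in Q$ satisfies:*

*(a) $|(\mathcal S+\mathcal E)_I*\beta|\le K_1\sqrt{pq}$ and $\frac\sigma2\sqrt{pq}\le|T\beta|\le K_2\sqrt{pq}$;*

*(b) more than $\varepsilon pq$ entries of $T\beta$ have modulus at least $\sigma/2$.*

*Moreover, (c) each entry of $T\beta$, as a functional of $\beta\in H$, has squared norm at least $\sigma^2d/4$.*

*Proof.* Write $Q=\mathcal Q*\mathbb R^{2m\times1\times q}$, where every Fourier slice of $\mathcal Q$ has orthonormal columns. The tensor $\mathcal Q$ depends only on $\mathcal X_{I_0}$.

On $Q$ we have $\mathcal S_{I_0}*\beta=-(\mathcal E+\sigma\mathcal G)_{I_0}*\beta$, and $\|(\mathcal E+\sigma\mathcal G)_{I_0}\|\le C\sqrt{nq}$. By (4.1), $\|\mathcal S_I*\mathcal Q\|\le C\sqrt{pq}$. Given $\mathcal Q$, each Fourier slice of $\mathcal E_I*\mathcal Q$ has $2p$ independent rows and $2m$ columns, so it obeys the same bound. This gives $K_1$, which does not depend on $c_0$.

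Put $K_2=K_1+2$, and fix $\eta$ with $\sigma(1-\eta)^2-\eta-\eta K_2>(1+\eta)\sigma/2$. Take $\varepsilon$ from Lemma 4.2. Given $\mathcal Q$ and $\mathcal E$, the tensor $\mathcal G'=\mathcal G_{I_1}*\mathcal Q$ is standard Gaussian and $\mathcal B=(\mathcal S+\mathcal E)_{I_1}*\mathcal Q$ is fixed. The Fourier slices of $\mathcal B$ have rank at most $2m$. Hence, for sufficiently small $c_0\le\varepsilon/2$,
$$\|\mathcal B^H*\mathcal G'\|\le CK_1\sqrt{pq}\sqrt{q(m+\log N)}\le\eta pq.$$

For $\beta=\mathcal Q*y$ and $|W|\le\varepsilon pq$, Lemma 4.2 now gives $|T\beta|\le K_2\sqrt{pq}$ and
$$\big(\sigma(1-\eta)^2-\eta\big)pq\le\langle\mathcal G'*y,T\beta\rangle\le\eta K_2pq+(1+\eta)\sqrt{pq}\,|(T\beta)_{W^c}|.$$
Thus $|(T\beta)_{W^c}|>\frac\sigma2\sqrt{pq}$ for every such $W$, which proves (a) and (b).

Each functional in (c) is a Gaussian vector in $H$ with covariance $\sigma^2\boldsymbol I_d$. So (c) fails with probability at most $pq\,e^{-cd}$. ∎

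From now on we condition on everything except $\mathcal G_{I_2}$. We assume the conclusions of Lemma 4.3, together with $\|(\mathcal X_{I_0,[r-m]})^{-1}\|\le N^C$ and $\|\mathcal X_{I_0}\|_F\le N$. None of these involves $\mathcal G_{I_2}$.

### 4.2. Families of Separated Planes

A subspace $V$ is *$\vartheta$-separated* from $U$ if $\operatorname{dist}(v,U)\ge\vartheta|v|$ for all $v\in V$.

**Lemma 4.4.** *There are constants $\vartheta,c_1>0$ such that the following holds with $\delta=e^{-c_1kq}$. For each $j\in[m]$ there are a number $a_j\ge N^{-C}$ and a probability measure $\nu_j$ on finitely many two-dimensional subspaces $V\subset Q$ such that:*

*(a) on each $V$, the only coordinate beyond the first $r$ tubes that can be nonzero is that of $e_j$, and $T\beta$ vanishes on a set $Z(V)$ of $mq-1$ positions;*

*(b) $a_j\le|\Pi_Ve_0|\le2a_j$ and $|\Pi_Ve_j|\ge N^{-C}$;*

*(c) for each subspace $U\subset Q$ of dimension at most $3$, the planes that are not $\vartheta$-separated from $U$ have $\nu_j$-measure at most $\delta^2$.*

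*Proof.* We use volume sampling. Let $\boldsymbol T$ be the $pq\times d$ matrix of $T|_H$ in an orthonormal basis. Choose a set $Z$ of $d$ rows with probability $\det(\boldsymbol T_Z)^2/\det(\boldsymbol T^T\boldsymbol T)$. For $y\in Q$, let $y^Z$ be the element of $y+H$ with $(Ty^Z)_Z=0$. Then
$$\mathbb E|Ty^Z|^2\le(d+1)|Ty|^2.\tag{4.2}$$
This inequality is from [5]. To verify it, note that for $e\notin Z$,
$$\det(\boldsymbol T_Z)^2(Ty^Z)_e^2=\det\big([\boldsymbol T,Ty]_{Z\cup\{e\}}\big)^2,$$
and sum over $Z$ and $e$ by the Cauchy–Binet formula.

For $0\le j\le m$, let $y_j\in Q$ agree with $e_j$ outside the first $r-m$ tubes. Then $|y_j|\le N^C$. For $j\ge1$, the plane $V=\operatorname{span}\{y_0^Z,y_j^Z\}$ satisfies (a).

By (4.2), Lemma 4.3(a) and Markov's inequality, both spanning vectors have norm at most $N^C$ with probability at least $1/2$. Since $\langle e_0,y_0^Z\rangle=\langle e_j,y_j^Z\rangle=1$, both projections in (b) then have norm at least $N^{-C}$. Splitting into dyadic ranges gives an $a_j$ for which (b) has probability at least $c/\log N$. Let $\nu_j$ be the law of $V$ conditioned on (b).

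The set $Z$ is determinantal, and its kernel is the projection onto $T(H)$. By Lemma 4.3(a) and (c),
$$\mathbb P(e\in Z)=\max_{0\ne\beta\in H}\frac{(T\beta)_e^2}{|T\beta|^2}\ge\frac{\sigma^2d}{4K_2^2pq}.$$
The number of points of $Z$ in a fixed set is distributed as a sum of independent Bernoulli variables [7, Theorem 7]. Apply Chernoff's inequality to the set of large entries in Lemma 4.3(b). For each fixed unit $u\in Q$, this gives $|(Tu)_Z|\ge c\sqrt d$, except with probability $e^{-cd}$.

Take a $\vartheta$-net of the unit sphere of $U$ with at most $(3/\vartheta)^3$ points. If $V$ is not $\vartheta$-separated from $U$, some net point $u$ is within $3\vartheta$ of $V$, and so $|(Tu)_Z|\le3\vartheta K_2\sqrt{pq}$. Since $d\ge cpq$, for a small constant $\vartheta$ this has probability at most $Ce^{-cd}$. Conditioning on (b) costs a factor $C\log N$, which is absorbed because $d\ge ckq$. ∎

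For each plane $V$ in the support of $\nu_j$, choose an orthonormal basis $u_V,w_V$ such that $u_V$ bisects the smaller angle between the lines of $\Pi_Ve_0$ and $\Pi_Ve_j$. Then
$$|\langle e,u_V+\alpha w_V\rangle|\ge\frac{1-|\alpha|}{\sqrt2}|\Pi_Ve|\qquad(e\in\{e_0,e_j\},\ |\alpha|\le1).\tag{4.3}$$

For $(i,z)\in I_2\times[q]$, define $\xi_{i,z}$ by $\langle\xi_{i,z},\beta\rangle=(\mathcal X*\beta)_{i,z}$. Its coordinates are the entries of the $i$-th horizontal slice, permuted within each tube. It is Gaussian with covariance $\sigma^2\boldsymbol I$ and some mean $\mu_{i,z}$. The next lemma is a second moment argument of the kind used for random number partitioning [8].

**Lemma 4.5.** *Let $I'\subseteq I_2$ with $|I'|\ge p/2$, and let $j\in[m]$. In each case below, one can choose $(i,z)\in I'\times[q]$, without looking at $\mathcal G_{I'}$, so that the stated event for $\xi=\xi_{i,z}$ has probability at least a constant $c_2$.*

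*(i) (Opening.) Some $V$ in the support of $\nu_j$ satisfies*
$$|\langle\xi,u_V\rangle|\le\delta/2,\qquad\delta\le\langle\xi,w_V\rangle\le2\delta.\tag{4.4}$$

*(ii) (Linking.) Fix $\beta,w\in Q$ with $|\beta|\le2$, $|\langle e_0,\beta\rangle|\ge a_j/3$ and $\operatorname{dist}(w,\mathbb R\beta)\ge1/2$. Put $\xi'=\xi-te_0$, where $t=\langle\xi,\beta\rangle/\langle e_0,\beta\rangle$. The event is that $|\langle\xi',w\rangle|\ge c_2$ and that (4.4) holds for $\xi'$ and some $V$ in the support of $\nu_j$.*

*(iii) (Closing.) Fix orthonormal $u,w\in Q$. The event is that $|\langle\xi,u\rangle|\le1/2$ and $1\le\langle\xi,w\rangle\le2$.*

*Proof.* By Lemma 4.3(a), for $v\in Q$ the average of $\langle\mu_{i,z},v\rangle^2$ over $I'\times[q]$ is at most $2K_1^2|v|^2$. In (iii) we can therefore choose $(i,z)$ so that both inner products have bounded means. This proves (iii).

For (ii), choose $(i,z)$ so that $\mu=\mu_{i,z}$ satisfies
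$$\int|\Pi_V\mu|^2\,d\nu_j(V)+\langle\mu,\beta\rangle^2\le12K_1^2.$$
Call $V$ *good* if $|\Pi_V\mu|^2\le48K_1^2$ and $V$ is $\vartheta$-separated from $\mathbb R\beta$. Good planes have measure at least $3/4-\delta^2\ge1/2$.

We have $\langle\xi',v\rangle=\langle\xi,Av\rangle$, where
$$Av=v-\frac{\langle e_0,v\rangle}{\langle e_0,\beta\rangle}\beta.$$
On a good plane, the coefficient of $\beta$ has modulus at most $6|v|$. Hence $\vartheta|v|\le|Av|\le13|v|$ and $|\langle\mu,Av\rangle|\le C|v|$. Let $E_V$ be the event (4.4) for $\xi'$. It requires a Gaussian pair to fall in a rectangle of area $\delta^2$ near the origin, so
$$c\delta^2\le\mathbb P(E_V)\le C\delta^2.$$

Suppose that $V$ is good and $V'$ is $\vartheta$-separated from $V+\mathbb R\beta$. For $v\in V$ and $v'\in V'$,
$$|A(v+v')|\ge\operatorname{dist}(v+v',\mathbb R\beta)\ge\max\{\vartheta|v'|,\ \vartheta|v|-|v'|\}\ge c(|v|+|v'|).$$
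The four Gaussian variables involved therefore have a bounded joint density, and $\mathbb P(E_V\cap E_{V'})\le C\delta^4$. The remaining $V'$ have measure at most $\delta^2$, and for them we use $\mathbb P(E_V\cap E_{V'})\le C\delta^2$.

Let $Y$ be the $\nu_j$-measure of the good planes for which $E_V$ occurs. Then $\mathbb EY\ge c\delta^2$ and $\mathbb EY^2\le C\delta^4$, so $\mathbb P(Y>0)\ge c$. Also $|Aw|\ge1/2$, so $\mathbb P(|\langle\xi',w\rangle|<c_2)\le Cc_2$. Taking $c_2$ small proves (ii). The same argument with $\beta=0$ and $A$ the identity proves (i). ∎

### 4.3. Proof of Theorem 3.3

**Step 1: finding the chains.** Relabel the lateral slices $r+1,\dots,r+m$ so that $a_1\ge\dots\ge a_m$. Put $\ell_0=\lfloor\min\{m,c_2p/10\}\rfloor\ge ck$. Fix $g\le\ell_0$ and let $\ell=\lfloor\ell_0/g\rfloor$. We build $g$ chains on disjoint blocks of $\ell$ consecutive indices, and describe the chain on $1,\dots,\ell$.

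A *trial* applies Lemma 4.5 to the set $I'$ of unused indices, reveals the chosen horizontal slice, and removes its index from $I'$. We repeat each kind of trial until it succeeds. The $j$-th success gives a position $(i_j,z_j)$ and its vector $\xi_j$. For $j\le\ell$ it also gives a plane with basis $u_j,w_j$. Write
$$\xi_j(t)=\xi_j-te_0,\qquad\beta^j(\alpha)=u_j+\alpha w_j.$$

The first trial is an opening, with $t_1=0$. After the $j$-th success, (4.4) gives $\alpha_j$ with
$$|\alpha_j|\le\tfrac12,\qquad\langle\xi_j(t_j),\beta^j(\alpha_j)\rangle=0,\qquad|\langle\xi_j(t_j),w_j\rangle|\le2\delta.\tag{4.5}$$
For $2\le j\le\ell$ we use linking trials with $\beta=\beta^{j-1}(\alpha_{j-1})$ and $w=w_{j-1}$. Their hypotheses follow from (4.3) and $a_{j-1}\ge a_j$. The resulting $t_j$ satisfies
$$\langle\xi_j(t_j),\beta^{j-1}(\alpha_{j-1})\rangle=0,\qquad|\langle\xi_j(t_j),w_{j-1}\rangle|\ge c_2.\tag{4.6}$$
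Finally, a closing trial for $u_\ell,w_\ell$ gives $\alpha'_\ell$ with $|\alpha'_\ell|\le1/2$ and $\langle\xi_{\ell+1},\beta^\ell(\alpha'_\ell)\rangle=0$.

All the chains together need $g(\ell+1)\le c_2p/5$ successes. Given the past, each of the first $\lfloor p/2\rfloor$ trials succeeds with probability at least $c_2$. So the construction finishes except with probability $e^{-cp}$. A union bound covers all $g$.

**Step 2: propagating the closing equation.** Replacing $\alpha_\ell$ by $\alpha'_\ell$ breaks the equation in (4.5) for $j=\ell$. We repair the equations backwards. For $j=\ell,\dots,2$, set
$$t'_j=t_j+(\alpha'_j-\alpha_j)\frac{\langle\xi_j(t_j),w_j\rangle}{\langle e_0,\beta^j(\alpha'_j)\rangle},\qquad\alpha'_{j-1}=\alpha_{j-1}+(t'_j-t_j)\frac{\langle e_0,\beta^{j-1}(\alpha_{j-1})\rangle}{\langle\xi_j(t'_j),w_{j-1}\rangle}.$$
Substituting and using (4.5) and (4.6) gives
$$\langle\xi_j(t'_j),\beta^j(\alpha'_j)\rangle=\langle\xi_j(t'_j),\beta^{j-1}(\alpha'_{j-1})\rangle=0\qquad(2\le j\le\ell).\tag{4.7}$$

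Suppose that $|\alpha'_j|\le3/4$ and $|\alpha'_j-\alpha_j|\le1$, as is true for $j=\ell$. By (4.3), the first denominator has modulus at least $N^{-C}$. So $|t'_j-t_j|\le N^C\delta|\alpha'_j-\alpha_j|\le c_2/2$. The second denominator then has modulus at least $c_2/2$. Since $k\ge C_0\log^2N$,
$$|\alpha'_{j-1}-\alpha_{j-1}|\le N^C\delta|\alpha'_j-\alpha_j|\le\delta^{1/2}|\alpha'_j-\alpha_j|\le\tfrac14.$$
By induction the recursion is well defined, and
$$|\langle\xi_1,\beta^1(\alpha'_1)\rangle|\le2\delta|\alpha'_1-\alpha_1|\le2\delta^{(\ell+1)/2}.\tag{4.8}$$

**Step 3: assembling the pair.** In every chain and for $2\le j\le\ell$, subtract $t'_j$ from the entry of $\mathcal X$ that forms the $e_0$-coordinate of $\xi_j$. These entries lie in lateral slice $r$ and in distinct horizontal slices. Call the result $\mathcal X'$, and put $\mathcal U=\mathcal X'_{[n],[r]}$. Define $\mathcal L$ as follows.

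- Its first $r$ lateral slices are $\mathcal U$.
- For an index $j$ in a chain, put $y^j=\beta^j(\alpha'_j)/\langle e_j,\beta^j(\alpha'_j)\rangle$. Let slice $r+j$ be $\mathcal X(:,r+j,:)-\mathcal X'*y^j$. By Lemma 4.4(a), it lies in $\mathcal U*\mathbb R^{r\times1\times q}$.
- Every other slice $j>r$ is $\mathcal U*(\mathcal X_{I_3,[r]})^{-1}*\mathcal X_{I_3,\{j\}}$, where $I_3$ is a fixed $r$-element subset of $I_0\cup I_1$.

All Fourier ranks of $\mathcal L$ are at most $r$. Put $\mathcal M=\mathcal P_\Omega(\mathcal X-\mathcal L)$. On the event (2.3) for $\mathcal X_{I_3,[r]}$, inequality (4.3) bounds all $|t'_j|$ and $|y^j|$ by $N^C$. Hence the pair is feasible.

We now count the support of $\mathcal X-\mathcal L$. In every slice beyond the $r$-th, the residual vanishes at $rq$ prescribed positions. Outside the chains these are $I_3\times[q]$. In slice $r+j$ of a chain they are $I_0\times[q]$, the set $Z(V)$ of its plane, and $(i_{j+1},z_{j+1})$.

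By (4.7), the $\ell-1$ slices with $j\ge2$ have one more zero, at $(i_j,z_j)$. These zeros offset the $\ell-1$ altered entries. So the residual is supported on a set $W$ of exactly $qk^2=s$ positions. All prescribed zeros beyond slice $r$ lie in the first $n'$ horizontal slices, so $W\supseteq\Omega^c$.

It follows that $F_0\le v_0$. By Proposition 3.1, the pair is optimal and $\mathcal M$ is nonzero at every position of $W\cap\Omega$. Each chain has its own position $(i_1,r+1,z_1)\in W\cap\Omega$. By (4.3) and (4.8), the entry of $\mathcal M$ there has modulus at most $\delta^{\ell/2}\le e^{-c_3s/g}$, for a constant $c_3$. This proves (i).

**Step 4: the surrogate.** For $N^C\le\rho\le e^{c_3s/2}$, take $g=\min\{\ell_0,\lfloor c_3s/(2\log\rho)\rfloor\}\ge1$. The $g$ small entries are then at most $\rho^{-2}$. By (2.1),
$$v_\rho\le v_0-\lambda g(1-1/\rho)\le v_0-\lambda g/2.$$
The last minimizer in Proposition 3.1 has $F_\rho=v_0$, so it does not minimize $F_\rho$. This proves (ii). ∎

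## 5. Upper Bounds

Let $\Gamma_b(\boldsymbol k,W)$ be the part of $\Gamma(\boldsymbol k,W)$ obtained with $\|\mathcal M\|_\infty\le2b$. Distances are in the Frobenius norm.

**Lemma 5.1.** *With probability at least $1-N^{-2}$, every pattern with $D\ge1$ satisfies*
$$\operatorname{dist}(\mathcal X,\Gamma(\boldsymbol k,W))\ge e^{-CN/D},\qquad\operatorname{dist}(\mathcal X,\Gamma_b(\boldsymbol k,W))\ge b^{-Ct/D},\quad\text{where }t=\sum_fk_f^2.$$

*Proof.* Condition on $\mathcal E$. We use Warren's bound in the form given in [1]: for $h\ge a\ge1$, any $h$ polynomials of degree at most $2$ in $a$ real variables have at most $(16eh/a)^a$ sign patterns in $\{-,0,+\}^h$.

Let $1/\varepsilon$ be an integer, and divide a unit lattice cube in $\mathbb R^N$ into cells of side $\varepsilon$. For one of the maps in (3.2), the cell containing the image point is determined by $N(1/\varepsilon+1)$ signs. So $\Gamma(\boldsymbol k,W)$ meets at most $C^N\varepsilon^{-(N-D)}$ cells of the cube.

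The $\varepsilon$-neighborhoods of these cells have total volume at most $C^N\varepsilon^D$ and lie in the concentric cube of side $3$. The maxima of the Gaussian density over these larger cubes sum to at most $C^N$, because the density is a product. Therefore
$$\mathbb P\big(\operatorname{dist}(\mathcal X,\Gamma(\boldsymbol k,W))\le\varepsilon\big)\le C^N\varepsilon^D.$$
There are at most $2^N(n+1)^q\le4^N$ patterns, and the first claim follows.

For the second claim, cover the admissible $\mathcal M$ by an $\varepsilon$-net of at most $(5bN/\varepsilon)^{|W|}$ points, where $\varepsilon\le1$. Suppose that the distance is at most $\varepsilon$. Then for some net point $\mathcal M'$, the $f$-th Fourier slice of $\mathcal X-\mathcal M'$ has $k_f$ singular values at most $2\varepsilon\sqrt q$, for every $f$. By Lemma 2.2 and $|W|<t$, this has probability at most $b^{Ct}\varepsilon^D$. At most $(q+1)^t(N+1)^t$ patterns with $D\ge1$ have a given $t$. Summing over $t$ finishes the proof. ∎

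*Proof of Theorem 3.4.* We work on the events of Proposition 3.1 and Lemma 5.1, with $\|\mathcal X\|_F\le N$. Let $\rho\ge N^C$ and $\tau=\phi'_-(1)/\rho$. Let $(\mathcal L,\mathcal M)$ minimize $F_\rho$, which is continuous on the compact feasible set.

Let $k_f$ count the singular values of $\widehat{\boldsymbol L}^{(f)}$ below $\tau$, and let $W=\Omega^c\cup\{e\in\Omega:|\mathcal M_e|\ge\tau\}$. By (2.1) and (3.1),
$$v_0\ge v_\rho\ge v_0+\lambda(\Delta-D).\tag{5.1}$$
So $D\ge\Delta\ge0$.

Delete the small singular values of $\mathcal L$, and restrict $\mathcal X-\mathcal L$ to $W$. Since $\|\mathcal X-\mathcal L\|_\infty\le N+b_l\le2b$, this shows that
$$\operatorname{dist}(\mathcal X,\Gamma_b(\boldsymbol k,W))\le2\sqrt N\tau\le\rho^{-1/2}.$$
With $x=k_f-k$, the $f$-th term of $\Delta$ is at least $x^2-|x|\ge(x^2-1)/2$. Hence $t\le2s+2q+4\Delta$. If $D\ge1$, then $t\le6(s+q)D$, and Lemma 5.1 gives
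$$D\log\rho\le CN,\qquad\log\rho\le C(s+q)\log b.\tag{5.2}$$
The first inequality and (5.1) prove the bound on $v_0-v_\rho$.

If $\log\rho>C\min\{N,(s+q)\log b\}$, then (5.2) is impossible. So $D=\Delta=0$ and equality holds throughout (5.1). Because $\theta$ is positive on $(0,\infty)$, every singular value and entry not counted in (5.1) is zero. Thus $F_0(\mathcal L,\mathcal M)=v_0$. Conversely, every minimizer of $F_0$ has $F_\rho\le v_0=v_\rho$. The two solution sets therefore agree. ∎

## 6. Conclusions

Under Assumptions 2.1 and 3.2 with $k\asymp n$, the equivalence theorem of [16] takes effect at $\rho=\exp(\Theta(N))$. The theorem therefore admits no polynomial threshold, even when the data are fully observed and randomly perturbed.

Our results do not cover data without dense noise, a constant fraction of randomly missing entries, or a tight bound such as $b_m=1$. They also make no claim about the recovery quality of surrogates with moderate $\rho$. A logarithmic gap in the exponent remains when $k=o(n)$.

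## Appendix A. Proofs of the Auxiliary Lemmas

### A.1. Proof of Lemma 2.2

Suppose that a matrix has $k_f$ singular values at most $\varepsilon$. Consider the corresponding right singular subspace. Normalizing by a minor of largest modulus gives a basis matrix that contains an identity submatrix and has entries of modulus at most $1$. So there are $k_f$ columns, each within $\varepsilon\sqrt n$ of the span of the other $n'-k_f$ columns.

Fix this set of columns and condition on the others. The $k_f$ events are independent, and each confines a Gaussian vector of dimension $k_f$ to a ball of radius $\varepsilon\sqrt n$. Each has probability at most $(C\varepsilon\sqrt n)^{k_f}$ for a real slice, and at most $(C\varepsilon\sqrt n)^{2k_f}$ for a complex slice. There are at most $n^{k_f}$ sets of columns. Slices in different conjugate pairs are independent, and multiplying the bounds proves the lemma. ∎

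### A.2. Proof of Lemma 4.1

We use the upper barrier method of [2], in its form for positive semidefinite summands [4] and with a weighted potential as in [6]. Assume $\Sigma=\sum A_i\ne0$. For $B\prec u\boldsymbol I$, put $\Phi_u(B)=\operatorname{tr}\Sigma(u\boldsymbol I-B)^{-1}$. Start from $B=0$ and $u=4R/n'$, so that $\Phi_u(B)\le n'/4$.

Given such a pair, let $u'=u+4/n'$ and $J=(u'\boldsymbol I-B)^{-1}$. Then
$$\gamma:=\Phi_u(B)-\Phi_{u'}(B)\ge\frac4{n'}\operatorname{tr}(J\Sigma J)>0.$$
Since $\Sigma\preceq\boldsymbol I$,
$$\sum_i\Big[\frac{\operatorname{tr}(A_iJ\Sigma J)}\gamma+\operatorname{tr}(A_iJ)\Big]\le\frac{n'}4+\frac{n'}4.$$
More than $n'/2$ indices are unselected, so one of them has its bracket below $1$. For this index $B+A_i\prec u'\boldsymbol I$, and
$$(u'\boldsymbol I-B-A_i)^{-1}\preceq J+\frac{JA_iJ}{1-\operatorname{tr}(A_iJ)}.$$
Hence $\Phi_{u'}(B+A_i)\le\Phi_u(B)$. Repeating the step $p'$ times proves the lemma. ∎

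### A.3. Proof of Lemma 4.2

The first estimate follows from the singular value bounds in Section 2. For the second, let $Y=\sup\langle x,\mathcal G'*y\rangle$, taken over unit $y$ and unit $x$ with at most $\varepsilon pq$ nonzero entries. This is a $\sqrt q$-Lipschitz function of $\mathcal G'$. By Gaussian concentration, it suffices to prove $\mathbb EY\le\frac\eta2\sqrt{pq}$.

**Reduction to one lateral slice.** For complex vectors,
$$\|xy^H-x'y'^H\|_F\le\big||y|x-|y'|x'\big|+\big||x|y-|x'|y'\big|.$$
Indeed, write the two matrices as $auv^H$ and $a'u'v'^H$, with unit vectors and $a\ge a'\ge0$. Their difference is $(au-a'u')v^H+a'u'(v-v')^H$, and $a'|v-v'|\le|av-a'v'|$.

For a lateral slice $y$, let $y^\flat$ be the real tube whose Fourier coefficients are $|\widehat y^{(f)}|$. Then $|y^\flat|=|y|$. Let $g\in\mathbb R^{p\times1\times q}$ and $h\in\mathbb R^{m'\times1\times q}$ be independent and standard Gaussian. Apply the inequality above at each frequency. The Sudakov–Fernique inequality then gives the Chevet-type bound
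$$\mathbb EY\le\sqrt2\,\mathbb E\sup_{x,y}\big[\langle g,x*y^\flat\rangle+\langle h,y*x^\flat\rangle\big]\le\sqrt2\,\mathbb E\sup_{|a|=1,\ |W|\le\varepsilon pq}|(g*a)_W|+\sqrt2\,\mathbb E\|h\|,\tag{A.1}$$
where $a$ ranges over tubes. The last term is at most $C\sqrt{q(m'+\log N)}\le C\sqrt{\varepsilon pq}$.

**Chaining.** Fix $\Lambda\ge1$, let $\omega(x)=\min\{x^2,\Lambda^2\}$, and let $\gamma$ be standard normal. Put $\Psi_a=(pq)^{-1}\sum_e\omega((g*a)_e)$. We claim that, with probability at least $1-N^{-3}$,
$$\|g\|^2\le pq\Big(1+\frac{C\log N}{\sqrt p}\Big),\qquad\inf_{|a|=1}\Psi_a\ge\mathbb E\omega(\gamma)-\frac{C\Lambda\log N}{\sqrt p}.\tag{A.2}$$

The first bound is standard. For the second, round the coordinates of $a$ in a real orthonormal Fourier basis toward zero, to multiples of $1/N$. This changes $\Psi_a$ and $\mathbb E\omega(|a|\gamma)$ by at most $C\Lambda\sqrt q/N\le C\Lambda/\sqrt p$.

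Split the rounded $a$ into its components on conjugate pairs of frequencies, and order them by decreasing norm. Let $a^{[j]}$ be the sum of the first $2^j-1$ components, and let $b_j$ be the norm of component number $2^j$. Then $\sum_j2^jb_j^2\le2$. Define
$$\Psi_{a,j}=\frac1{pq}\sum_e\mathbb E_\gamma\,\omega\big((g*a^{[j]})_e+|a-a^{[j]}|\gamma\big).$$
This is the conditional expectation of $\Psi_a$ given the frequencies of $g$ used in $a^{[j]}$. It passes from $\mathbb E\omega(|a|\gamma)$ to $\Psi_a$ in $O(\log N)$ steps.

The increment $\Psi_{a,j+1}-\Psi_{a,j}$ is conditionally centered, and it is $2\Lambda b_j/\sqrt p$-Lipschitz in the new Gaussian variables. It depends on $a$ only through $|a|$ and the ordered list of the first $2^{j+1}-1$ components. These data take at most $N^{C2^j}$ values. By concentration and a union bound, all increments at level $j$ are at most $C\Lambda b_j\sqrt{2^j\log N/p}$ in modulus. Summing by the Cauchy–Schwarz inequality proves (A.2).

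On the event (A.2), for unit $a$ and $|W|\le\varepsilon pq$,
$$\frac{|(g*a)_W|^2}{pq}\le\frac{\|g\|^2}{pq}-\Psi_a+\Lambda^2\varepsilon\le\mathbb E(\gamma^2-\Lambda^2)_++C\Lambda\sqrt\varepsilon+\Lambda^2\varepsilon.$$
The complementary event contributes at most $CN^{-3/2}\sqrt{pq}$ to the expectation in (A.1). Choosing $\Lambda$ large and then $\varepsilon$ small completes the proof. ∎
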